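\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TM}{\mathcal{M}}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\title{Safe Incremental Stabilization of Fully Actuated Systems from a
Prescribed Initial Set Is Decidable Only up to Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety and incremental input-to-state stability ($\delta$-ISS) are known to
be jointly achievable for fully actuated systems on suitable star-shaped safe
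sets. We ask whether feasibility can be decided for a general safe set. We
consider bounded safe sets with smooth boundary, given by one rational
polynomial inequality, and compact semialgebraic sets of initial states. The
existence of a safe $\delta$-ISS controller, possibly dynamic, is decidable in
state dimension $n\le3$. For every $n\ge4$ it is equivalent to the halting
problem, already for $\dot x=u$ and one fixed safe set. In the hard instances,
either a static polynomial feedback succeeds or every controller fails, even
if a small offset and a small safety violation are tolerated. The best
overshoot on feasible instances grows, in the worst case, faster than every
computable function of the description length. Feasibility from all compact
subsets of the safe set is undecidable for $n\ge5$. For $n\ge6$,
undecidability persists on the unit ball for $\dot x=f(x)+u$ with polynomial
$f$ and $\|u\|\le1$. The same construction shows that local stabilizability of
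polynomial control-affine systems by continuous feedback is undecidable for
$n\ge7$.
\end{abstract}

\section{Introduction}

An incrementally stable system forgets its initial condition: two solutions
that start close stay close, and any two solutions approach each other. The
property can be certified by contraction metrics~\cite{lohmiller} or
incremental Lyapunov functions~\cite{angeli}, and imposed by
backstepping~\cite{zamani}. Its input-to-state version, $\delta$-ISS, underlies
the construction of approximately bisimilar finite models~\cite{pola}. In
applications it must hold while the state is confined to a safe set.

For plants with a learned drift, the design in~\cite{isps} combines invariance
with an incremental estimate that has a constant offset. Sangeerth, Ghosh and
Jagtap~\cite{source} remove the offset for fully actuated plants. They map the
safe set $S=\{h>0\}$ diffeomorphically onto $\R^n$ and impose contraction in
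the new coordinates. Their map is explicit because $h$ satisfies a radial
condition, which forces $S$ to be star-shaped. Some condition on $S$ is needed,
since domains of attraction are contractible~\cite{wilson}; further topological
obstructions to stabilization and safety appear
in~\cite{brockett,coron,kvalheim,desa}. One would like to replace the radial
condition by a checkable test that is both necessary and sufficient, and to
bound the resulting transients in terms of the problem data.

There are reasons to expect such a test. Steering one state safely to a goal is
decidable in every dimension~\cite{schwartz}. Several stabilization problems
for polynomial systems are NP-hard~\cite{ahmadi}, but this does not exclude an
algorithm. The classical undecidability results in control, such
as~\cite{blondel}, simulate a machine along a trajectory with unlimited
precision. Many verification and synthesis problems on compact sets become
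decidable once a robustness margin is allowed~\cite{franzle,gao,liu}.

We show that no such test exists in dimension four or higher, with or without a
margin. The reason is that an incremental estimate constrains all trajectories
at once. However discontinuous the controller may be, the trajectories must
shrink the initial set to a point without tearing it. Whether this is possible
inside $S$ can encode the word problem of a group.

The topological ingredients are classical. We use the unsolvability of the word
problem, the groups behind S.~P.~Novikov's theorem on sphere
recognition~\cite{novikov,chernavsky}, and Kervaire's homology
spheres~\cite{kervaire}. Converting unsolvability into uncomputable geometric
bounds is an idea of Gromov and Nabutovsky; see~\cite{nabutovsky,weinberger}.
The closest earlier result of that kind is Nabutovsky's theorem on the
complexity of isotopies of algebraic hyperspheres~\cite{nabutovsky}. Topology
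also gives robust undecidability for systems of equations~\cite{franek}. To our
knowledge, the following control-theoretic results are new.
\begin{enumerate}[1)]
\item For fully actuated plants, smooth bounded polynomial safe sets and compact
semialgebraic initial sets, the existence of a safe $\delta$-ISS controller,
possibly dynamic, is decidable if and only if $n\le3$. Feasibility from all
compact subsets of $S$ is undecidable for $n\ge5$
(Theorem~\ref{thm:main}). The negative instances also exclude hybrid and
time-varying controllers and small offsets.
\item On feasible instances, the worst-case optimal overshoot eventually exceeds
every computable function of the description length. This holds for $n\ge4$
with a prescribed initial set, and for $n\ge6$ on whole safe sets diffeomorphic
to a ball (Theorem~\ref{thm:overshoot}).
\item The obstruction can be moved from the safe set into the dynamics. For
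$n\ge6$ the problem is undecidable on the unit ball, with full actuation,
polynomial drift and bounded input (Theorem~\ref{thm:ball}). For $n\ge7$,
local stabilizability of polynomial control-affine systems by continuous
feedback is undecidable (Theorem~\ref{thm:local}). Hence the necessary
conditions of Brockett~\cite{brockett} and Coron~\cite{coron} cannot be
completed to an algorithmic criterion.
\end{enumerate}

\textbf{Notations: }
The Euclidean norm is $\|\cdot\|$, and $B_r$ is the closed ball of radius $r$
about the origin. The closed $r$-neighbourhood of a set $S$ is $S^{+r}$. We
write $g^\dagger$ for the pseudoinverse and use the comparison classes
$\mathcal K_\infty$ and $\mathcal{KL}$. A \emph{smooth ball} in $\R^n$ is the
image of $B_1\subset\R^n$ under a smooth embedding. A set $K\subseteq S$ is
\emph{null-homotopic in $S$} if the inclusion $K\to S$ is homotopic to a
constant map. Homology has integer coefficients unless stated otherwise, and
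\emph{acyclic} means having the homology of a point. The symbol $\TM$ denotes a
Turing machine started on the empty tape.

\section{Incremental Input-to-State Stability}

Consider a closed loop $\dot z=\mathcal F(z,\upsilon)$ whose external input
$\upsilon$ is measurable and satisfies $\|\upsilon(t)\|\le\bar\upsilon$. Let
$z_{a\upsilon}$ be the solution starting from $a$. A set $A$ is \emph{forward
invariant} if all solutions starting in $A$ exist and remain in $A$ for $t\ge0$.

\begin{definition}[\cite{angeli,source}]\label{def:diss}
The closed loop is $\delta$-ISS on a compact forward invariant set $A$ if there
are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
\[
\|z_{a\upsilon}(t)-z_{a'\upsilon'}(t)\|
\le\beta(\|a-a'\|,t)+\gamma(\|\upsilon-\upsilon'\|_\infty)
\]
for all $a,a'\in A$, all admissible $\upsilon,\upsilon'$ and all $t\ge0$. It is
exponentially $\delta$-ISS if one can take $\beta(r,t)=Ce^{-\kappa t}r$ and
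$\gamma(r)=Cr$ with $C,\kappa>0$.
\end{definition}

On a compact set, any continuous metric is bounded above and below by
$\mathcal K_\infty$ functions of the Euclidean distance. The metric used
in~\cite{source} therefore gives the same notion of $\delta$-ISS. Our
$\delta$-ISS designs rest on the following standard perturbation argument.

\begin{lemma}\label{lem:robust}
Let $A$ be a smooth ball and let $F$ be a $C^1$ vector field near $A$ that
points strictly inward on $\partial A$. Suppose that all trajectories in $A$
converge to an interior equilibrium $z_*$ with $DF(z_*)=-\alpha I$, $\alpha>0$.
Then there is $\eta>0$ with the following property. If the supremum norm and
the Lipschitz constant of $\Delta$ on $A$ are at most $\eta$, and
$\bar\upsilon\le\eta$, then $\dot z=F(z)+\Delta(z)+\upsilon$ leaves $A$ forward
invariant and is exponentially $\delta$-ISS on $A$.
\end{lemma}

\begin{proof}
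Choose a round ball $B\subset\inte A$ centred at $z_*$ on which
$\|DF+\alpha I\|\le\alpha/4$. The field $F$ points strictly into $B$ and into
every smaller concentric ball. By compactness, its flow carries $A$ into the
concentric ball of half the radius in some time $T$. For small $\eta$, both $A$
and $B$ are invariant for the perturbed system. By Gr\"onwall's inequality, and
after decreasing $\eta$, all its solutions from $A$ lie in $B$ at time $T$.

Let $d(t)$ be the distance between two solutions. Gr\"onwall's inequality also
gives $d(t)\le C'(d(0)+\|\upsilon-\upsilon'\|_\infty)$ on $[0,T]$. If
$\eta\le\alpha/4$, convexity of $B$ gives
$\dot d\le-\frac\alpha2d+\|\upsilon-\upsilon'\|_\infty$ for almost all $t\ge T$.
The two bounds imply the claim.
\end{proof}

\section{Problem Formulation}

\subsection{System and Data}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n .
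\end{equation}

\begin{assumption}\label{ass:plant}
The maps $f$ and $g$ are locally Lipschitz. The matrix $g$ is known and has
full row rank on $\bar S$. A model $\mu$ is given, together with finite bounds
on the supremum norm and the Lipschitz constant of $e:=f-\mu$ on $\bar S$.
\end{assumption}

In~\cite{source}, Gaussian process regression supplies such bounds with high
probability. The assumption includes the known plant $\dot x=u$, so the
obstacles found below cannot be removed by collecting more data.

\subsection{Safe Set}

\begin{assumption}\label{ass:safe}
The safe set is $S=\{h>0\}$, where $h\in\Q[x_1,\dots,x_n]$, the set $\{h\ge0\}$
is nonempty and compact, and $\nabla h\ne0$ on $\{h=0\}$.
\end{assumption}

We call such an $h$ \emph{admissible}. Then $\bar S=\{h\ge0\}$ is a smooth
manifold with boundary, and the inclusion $S\to\bar S$ is a homotopy
equivalence. The \emph{tolerance} $c=c(h)$ is the largest number $2^{-j}$,
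$j\in\N$, such that each point of $S^{+3c}$ has a unique nearest point in
$\bar S$. It exists by the tubular neighbourhood theorem. The nearest-point map
is a continuous retraction of $S^{+3c}$ onto $\bar S$.

\subsection{Problem Statement}

Let $K\subset S$ be a nonempty compact set of initial states. The pair $(h,K)$
is \emph{feasible} if there is a locally Lipschitz controller
\[
u=p(x,w,\upsilon),\qquad \dot w=\ell(x,w),\qquad w\in\R^k,\quad k\ge0,
\]
whose closed loop is $\delta$-ISS on a compact forward invariant set $A$ with
$K\times\{0\}\subseteq A\subset S\times\R^k$. The controller is \emph{static}
if $k=0$. Proposition~\ref{prop:criterion} will show that, under
Assumption~\ref{ass:plant}, feasibility depends neither on the plant nor on
$\bar\upsilon$.

Our negative results exclude a much weaker property.

\begin{definition}\label{def:merge}
A \emph{merging family} for $K\subseteq S$ is a family of continuous curves
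$x_a:[0,\infty)\to S^{+c}$, $a\in K$, with $x_a(0)=a$, such that for some
$\beta\in\mathcal{KL}$,
\begin{equation}\label{eq:merge}
\|x_a(t)-x_b(t)\|\le\beta(\|a-b\|,t)+c,\qquad a,b\in K,\ t\ge0 .
\end{equation}
The \emph{optimal overshoot} $C(h,K)$ is the infimum of all $C$ for which there
is a merging family with $\beta(r,0)\le Cr$ for all $r\ge0$.
\end{definition}

This definition mentions neither a plant nor a controller. The curves may come
from a discontinuous, hybrid or time-varying controller with arbitrary memory.
They may leave the safe set by a distance $c$, and the estimate may have the
offset $c$.

\begin{tcolorbox}[colback=blue!3!white,colframe=blue!40!black,boxrule=0.6pt]
\begin{problem}
Fix $n$. Under Assumptions~\ref{ass:plant} and~\ref{ass:safe}, determine
whether an algorithm can answer the following questions.
\begin{enumerate}
\item[(P1)] Given $h$ and a nonempty compact set $K\subset S$, semialgebraic
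over $\Q$, is $(h,K)$ feasible?
\item[(P2)] Given $h$, is $(h,K)$ feasible for every nonempty compact
$K\subset S$?
\end{enumerate}
\end{problem}
\end{tcolorbox}

\section{Topological Model}

We use three algorithms of real algebraic geometry~\cite{bpr}. First-order
sentences about real polynomials with rational coefficients can be decided.
Compact semialgebraic pairs can be triangulated. The path components of a
semialgebraic set can be computed. In particular, admissibility of $h$ is
decidable and $c(h)$ is computable.

\subsection{A Finite Test and an Exact Criterion}

Let $K\subseteq S$ be nonempty and let $0<\tau\le c$. Choose
$a_1,\dots,a_m\in K$ whose open $\tau$-balls cover $K$, and put
\[
\Omega=\bigl\{(y_1,\dots,y_m)\in(S^{+c})^m:\
\|y_i-y_j\|\le2c\text{ whenever }\|a_i-a_j\|<2\tau\bigr\}.
\]
We say that $K$ \emph{passes the test at scale $\tau$} if a path in $\Omega$
joins $(a_1,\dots,a_m)$ to a tuple whose pairwise distances are all at most
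$2c$. When $K$ is semialgebraic over $\Q$ and $\tau$ is rational, algebraic
points $a_i$ can be found by enumeration, and the test is decidable.

\begin{lemma}\label{lem:test}
\begin{enumerate}[(i)]
\item If $K$ has a merging family with $\beta(2\tau,0)\le c$, then $K$ passes
the test at scale $\tau$.
\item If $K$ passes the test at some scale, then $K$ is null-homotopic in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:merge}, the path $y_i(t)=x_{a_i}(t)$ stays in $\Omega$. Its
pairwise distances are at most $2c$ once $\beta(\operatorname{diam}K,t)\le c$.

(ii) Let $y(t)$, $t\in[0,1]$, be the path. Take a partition of unity
$(\theta_i)$ on $K$ subordinate to the $\tau$-balls, and put
$H_t(a)=\sum_i\theta_i(a)y_i(t)$. If $\theta_i(a)$ and $\theta_j(a)$ are both
nonzero, then $\|a_i-a_j\|<2\tau$. Thus $H_t(a)$ is within $2c$ of some
$y_i(t)$, and $H_t(a)\in S^{+3c}$.

Since $\|H_0(a)-a\|\le c$, straight segments join the inclusion to $H_0$ inside
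$S^{+3c}$. The image of $H_1$ lies in the ball of radius $2c$ about $y_1(1)$,
which is a convex subset of $S^{+3c}$. Hence $K$ is null-homotopic in
$S^{+3c}$. After retraction it is null-homotopic in $\bar S$, and therefore in
$S$.
\end{proof}

The next statement is a form of the classical link between stabilization and
contractibility. Its controller follows the change-of-coordinates principle
of~\cite{source}.

\begin{proposition}\label{prop:criterion}
Under Assumptions~\ref{ass:plant} and~\ref{ass:safe}, the following are
equivalent for a nonempty compact $K\subset S$:
\begin{enumerate}[(a)]
\item $(h,K)$ is feasible;
\item $K$ has a merging family;
\item $K$ is null-homotopic in $S$.
\end{enumerate}
If they hold, there are rational polynomial maps $P_1,P_2$ such that
\begin{equation}\label{eq:ctrl}
u=g(x)^\dagger\bigl(\lambda P_1(x,w)-\mu(x)+\upsilon\bigr),\qquad
\dot w=\lambda P_2(x,w),
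\end{equation}
with $k=n$ and $\lambda$ large, witnesses feasibility with exponential
$\delta$-ISS. If $K$ lies in a smooth ball contained in $S$, one can take
$k=0$. The answer to (P2) is positive if and only if $S$ is contractible.
\end{proposition}

\begin{proof}
For (a)$\Rightarrow$(b), take the $x$-components of the solutions from $(a,0)$
with $\upsilon=0$. Lemma~\ref{lem:test} gives (b)$\Rightarrow$(c).

Assume (c). Since $S$ is open, the null-homotopy extends to a compact
neighbourhood $N\subset S$ of $K$ with smooth boundary, and it can be smoothed.
Call it $H_t$, with $H_0$ the inclusion and $H_1\equiv x_*$. Consider the three
families of maps $N\to S\times\R^n$
\[
a\mapsto(a,ta),\qquad a\mapsto(H_t(a),a),\qquad a\mapsto(x_*,sa),
\]
where $t$ runs from $0$ to $1$ and $s$ decreases from $1$ to a small positive
number. All these maps are embeddings, and together they form an isotopy. By
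the isotopy extension theorem~\cite[Ch.~8]{hirsch}, a diffeomorphism of
$S\times\R^n$ carries $N\times\{0\}$ into a small round ball. Hence
$K\times\{0\}$ lies in a smooth ball $A=\psi(B_1)\subset S\times\R^k$ with
$k=n$. If $K$ already lies in a smooth ball in $S$, use that ball and $k=0$.

Let $F$ be the push-forward under $\psi$ of the field $\zeta\mapsto-\zeta$. It
satisfies the hypotheses of Lemma~\ref{lem:robust} with $\alpha=1$. Extend $F$
to $\R^{n+k}$ and approximate it, in $C^1$ on a round ball containing $A$, by a
rational polynomial field $P=(P_1,P_2)$. With $z=(x,w)$ and in the time
$\lambda t$, the closed loop under~\eqref{eq:ctrl} is
\[
z'=F(z)+(P-F)(z)+\lambda^{-1}\bigl(e(x)+\upsilon,\,0\bigr).
\]
Lemma~\ref{lem:robust} applies when $P$ is close to $F$ and $\lambda$ is large.
This proves (a).

Finally, if $S$ is contractible, all its subsets are null-homotopic in it.
Conversely, the compact set $\{h\ge\varepsilon\}$ is a deformation retract of
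$S$ for small $\varepsilon>0$. If it is null-homotopic in $S$, then $S$ is
contractible.
\end{proof}

\subsection{Safe Sets from Group Presentations}

We need the following published results.
\begin{enumerate}
\item[(T1)] There are a finitely presented group $\Gamma$ and a computable map
$\TM\mapsto\omega_\TM$ to words in its generators such that $\omega_\TM=1$ in
$\Gamma$ if and only if $\TM$ halts (P.~S.~Novikov and Boone;
see~\cite[Ch.~12]{rotman}).
\item[(T2)] From $\TM$ one can compute a finite presentation of a group $G_\TM$
with $H_1(G_\TM)=H_2(G_\TM)=0$ that is trivial if and only if $\TM$ halts
(S.~P.~Novikov, building on Adian and Rabin~\cite{novikov,chernavsky}).
\item[(T3)] Every finite $2$-complex is homotopy equivalent to a compact
polyhedron in $\R^4$ (Stallings; see~\cite{dranishnikov}).
\item[(T4)] Every finitely presented group with $H_1=H_2=0$ is the fundamental
group of a smooth homology $5$-sphere. Every smooth homology $4$-sphere bounds a
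compact contractible smooth manifold~\cite{kervaire}.
\item[(T5)] A simply connected smooth homology $5$-sphere is diffeomorphic to
the standard sphere. A compact contractible smooth manifold of dimension at
least $6$ with simply connected boundary is diffeomorphic to a closed
ball~\cite[\S9]{milnor}.
\item[(T6)] Fundamental groups of compact $3$-manifolds are residually finite
(Hempel, together with geometrization; see~\cite{afw}).
\end{enumerate}

\begin{lemma}\label{lem:poly}
Let $W\subset\R^n$ be a nonempty compact domain with smooth boundary, let
$U\supset W$ be open, and let $Q\subset\inte W$ be compact. There is an
admissible $h$ such that $\bar S$ is diffeomorphic to $W$ and
$Q\subset S\subset\bar S\subset U$.
\end{lemma}

\begin{proof}
Take a smooth function that is positive in $\inte W$, negative outside $W$, and
has nonzero gradient on $\partial W$. Let $W\subset\inte B_R$ with $R$ rational.
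Approximate the function in $C^1(B_{3R})$ by a rational polynomial $p$, and put
$h=p-(\|x\|/2R)^{2j}$. For a good approximation and large $j$, the polynomial
$h$ is negative outside $B_R$ and is $C^1$-close to the original function on
$B_R$. A compact regular level set moves by a small isotopy under such a
perturbation.
\end{proof}

The next lemma is assembled from (T4) and (T5). It provides the dimension five
in (P2).

\begin{lemma}\label{lem:five}
Every finitely presented group $G$ with $H_1(G)=H_2(G)=0$ is the fundamental
group of a compact acyclic domain $W\subset\R^5$ with smooth boundary.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:five}.
\end{proof}

\section{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:safe} hold.
\begin{enumerate}[(i)]
\item For $n\le3$, both (P1) and (P2) are decidable.
\item For each $n\ge4$ there are a fixed admissible $h$ and an algorithm that
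assigns to $\TM$ a smooth semialgebraic circle $K_\TM\subset S$ as follows. If
$\TM$ halts, $(h,K_\TM)$ is feasible with a static controller of the
form~\eqref{eq:ctrl}. Otherwise $K_\TM$ has no merging family.
\item For each $n\ge5$ there is an algorithm that assigns to $\TM$ an admissible
$h_\TM$ whose safe set is contractible if and only if $\TM$ halts. If $\TM$ does
not halt, some compact $K\subset S$ has no merging family. If $\TM$ halts and
$n\ge6$, then $\bar S$ is a smooth ball, and a static controller of the
form~\eqref{eq:ctrl} exists for every compact $K\subset S$.
\end{enumerate}
Problem (P1) for $n\ge4$ and problem (P2) for $n\ge5$ are many-one equivalent to
the halting problem.
\end{theorem}

\begin{proof}
\emph{(i)} Adding variables and subtracting their squares from $h$ preserves
admissibility and the homotopy type of $(\bar S,K)$. We may therefore take
$n=3$. For (P2), put $K=\bar S$. By Proposition~\ref{prop:criterion}, we must
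decide whether $K$ is null-homotopic in $\bar S$.

Triangulate $(\bar S,K)$. If $K$ meets two components of $\bar S$, the answer is
negative. Otherwise let $M$ be the component containing $K$. It suffices to
treat each component $L$ of $K$ separately. By (T6), one procedure solves the
word problem in all the groups $\pi_1(M)$: search simultaneously for a
derivation of the word from the relators and for a finite quotient in which it
is nontrivial. We can thus decide whether $\pi_1(L)\to\pi_1(M)$ is trivial. If
it is not, the answer is negative. If it is, the inclusion lifts to a map
$L\to\widetilde M$ into the universal cover, and we must decide whether this
lift is null-homotopic.

A finite complex in $\R^3$ has no nonzero $3$-cycle modulo $2$, and each
triangle belongs to at most two tetrahedra. Every nonempty set of its tetrahedra
therefore has a triangle belonging to exactly one of them. Removing such pairs
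successively collapses $M$ onto a $2$-complex $X$. Likewise, $L$ collapses onto
a $2$-complex. The group $H_1(L)$ is free by Alexander duality. The
Hopf--Whitney, Hurewicz and universal coefficient theorems now identify the
homotopy classes of maps $L\to\widetilde M$ with
\[
H^2\bigl(L;\pi_2(\widetilde M)\bigr)
=\operatorname{Hom}\bigl(H_2(L),H_2(\widetilde M)\bigr).
\]
It remains to decide whether the lifts of finitely many generating $2$-cycles
of $L$ bound in $\widetilde M$. Store a finite chain in $\widetilde M$ as a list
of simplices of $M$ labelled by words in $\pi_1(M)$. Following the order of the
collapses, subtract boundaries of lifted tetrahedra until the cycle lies in the
preimage of $X$. This preimage is a deformation retract of $\widetilde M$ with
no $3$-cells. The cycle thus bounds if and only if the resulting chain is zero,
which the word problem decides.

\emph{(ii)} Let $\Gamma$ be the group in (T1). By (T3), there is a compact
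connected polyhedron $Q\subset\R^4\subseteq\R^n$ with $\pi_1(Q)=\Gamma$. Let $U$
be an open neighbourhood that retracts onto $Q$. Applying Lemma~\ref{lem:poly}
to a smooth compact neighbourhood of $Q$ in $U$, we fix an admissible $h$ with
$Q\subset S\subset U$. Then $Q$ is a retract of $S$, so $\Gamma\to\pi_1(S)$ is
injective. Fix based polygonal loops in $S$, with rational vertices, that
represent the generators. Fix also a rational $d_0>0$ smaller than their
distance from $\partial S$. These finitely many data are built into the
algorithm.

Given $\TM$, concatenate the loops according to $\omega_\TM$. Search for a
trigonometric polynomial curve with rational coefficients that is an embedding
of the circle and is uniformly closer than $d_0$ to the concatenation. Being an
embedding is a first-order condition in $(\cos t,\sin t)$, and the uniform
distance can be computed to any precision. The search ends because embeddings of
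the circle in $\R^n$, $n\ge3$, are $C^0$-dense and $C^1$-open. Let $K_\TM$ be
the image of the curve. It is null-homotopic in $S$ exactly when $\TM$ halts.

If $\TM$ does not halt, Proposition~\ref{prop:criterion} excludes a merging
family. Suppose that $\TM$ halts. In a manifold of dimension at least four,
homotopic embedded circles are isotopic, by general position. Thus $K_\TM$ is
isotopic in $S$ to a small round circle. By isotopy extension it lies in a
smooth ball in $S$, and Proposition~\ref{prop:criterion} gives a static
controller.

\emph{(iii)} First let $n=5$, and compute the presentation of $G_\TM$ in (T2).
Enumerate all admissible $h$. For each one, triangulate $\bar S$ and compute its
homology. Whenever $\bar S$ is acyclic, compute a presentation of
$\pi_1(\bar S)$ and start a search for Tietze transformations to the
presentation of $G_\TM$. Run these searches in parallel. By
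Lemmas~\ref{lem:five} and~\ref{lem:poly}, one of them ends. Let $h^{(5)}$ be the
polynomial found. Its safe set is acyclic with fundamental group $G_\TM$. By the
Hurewicz and Whitehead theorems, it is contractible exactly when $\TM$ halts.

For $n\ge5$, put $h_\TM=h^{(5)}-x_6^2-\dots-x_n^2$ and denote its safe set by
$S_n$. This polynomial is admissible, and $\bar S_n$ deformation retracts onto
$\bar S_5$. If $\TM$ does not halt, the claim follows from
Proposition~\ref{prop:criterion}. Suppose that $\TM$ halts and $n\ge6$. The
boundary $\partial S_n$ consists of two copies of $\bar S_{n-1}$ glued along
$\partial S_{n-1}$. The latter is connected, since it bounds a compact acyclic
manifold. By van Kampen's theorem $\partial S_n$ is simply connected, so
$\bar S_n$ is a smooth ball by (T5). Each compact subset of $S_n$ lies in a
slightly smaller smooth ball, and Proposition~\ref{prop:criterion} applies.

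Parts (ii) and (iii) reduce the halting problem to (P1) and (P2). For the
reverse reductions, it suffices to enumerate the positive instances. By
Lemma~\ref{lem:test} and Proposition~\ref{prop:criterion}, an instance of (P1)
is positive exactly when $K$ passes the test at some rational scale. The same
holds for (P2) with $K=S$. Indeed, a contractible $\bar S$ has a smooth, hence
Lipschitz, contraction $H_t$. Then $x_a(t)=H_{\min(t,1)}(a)$ is a merging family
with $\beta(r,t)=Cre^{1-t}$ for some $C$.
\end{proof}

In part (ii), the tolerance $c$ is a single constant, independent of $\TM$. The
dichotomy therefore survives if $S$ is replaced by any set between $S$ and
$S^{+c}$, such as a finite union of grid cells. For $\dot x=u$, it gives
undecidability for every class of controllers containing the static polynomial
ones. By contrast, each individual state of $K_\TM$ can always be steered safely
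to a common goal, simply by moving along the circle.

We next show that knowing an instance to be feasible gives no computable bound
on its transients. Fix an effective encoding of polynomials and semialgebraic
formulas by binary strings.

\begin{theorem}\label{thm:overshoot}
Consider either of the following classes of instances:
\begin{enumerate}[(a)]
\item $n\ge4$ is fixed, $h$ is the polynomial of Theorem~\ref{thm:main}(ii), and
$K$ is a smooth semialgebraic circle with $(h,K)$ feasible;
\item $n\ge6$ is fixed, $h$ is admissible, $\bar S$ is a smooth ball, and $K=S$.
\end{enumerate}
Let $\mathcal C(N)$ be the largest value of $C(h,K)$ over the instances of
description length at most $N$. Then $\mathcal C(N)$ is finite, and for every
computable $b:\N\to\N$ we have $\mathcal C(N)>b(N)$ for all sufficiently large
$N$.
\end{theorem}

\begin{proof}
There are finitely many instances of each length. Each has finite overshoot, by
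Proposition~\ref{prop:criterion} in case (a) and by the end of the preceding
proof in case (b).

Let $\mathrm{BB}(i)$ be the longest running time of a halting machine with at
most $i$ states. It eventually exceeds every computable function~\cite{rado}.
Theorem~\ref{thm:main} assigns an instance to each machine, and the instances of
halting machines belong to the class under consideration. Let $s(i)$ be a
strictly increasing computable bound on the lengths of the instances assigned to
machines with at most $i$ states.

Define $\Phi(i,B)$ by the following procedure. For each such machine, run the
test on its instance at the scales $c/(2j+2)$, $1\le j\le B$. Simulate every
machine that passes at least once, and return the longest running time, or zero
if none passes. By Lemma~\ref{lem:test}(ii), all simulated machines halt. Hence
$\Phi$ is a total computable function.

If $C(h,K)\le B$, there is a merging family with $\beta(r,0)\le(B+1)r$. By
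Lemma~\ref{lem:test}(i), the instance passes at scale $c/(2B+2)$. Therefore
\[
\mathcal C(s(i))\le B\quad\Longrightarrow\quad\Phi(i,B)=\mathrm{BB}(i).
\]
We may assume that $b$ is increasing. Suppose that $\mathcal C(N)\le b(N)$ for
infinitely many $N$. Choosing $i$ with $s(i)\le N<s(i+1)$ gives
$\mathcal C(s(i))\le b(s(i+1))$. Thus $\mathrm{BB}(i)$ equals the computable
function $\Phi(i,b(s(i+1)))$ for infinitely many $i$, a contradiction.
\end{proof}

Theorem~\ref{thm:overshoot}(b) limits any extension of the method
of~\cite{source}, even on sets for which the required diffeomorphism exists. If
$\chi$ is a bi-Lipschitz map of $\bar S$ onto $B_1$, the curves
$\chi^{-1}(e^{-t}\chi(a))$ show that
$\operatorname{Lip}(\chi)\operatorname{Lip}(\chi^{-1})\ge C(h,S)$. Similarly,
suppose that a $\Lambda$-Lipschitz closed loop leaves $\bar S$ invariant and
keeps all its solutions within $c$ of each other after time $T$. Then
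$e^{\Lambda T}\ge C(h,S)$. So neither the distortion of the coordinates nor the
product of gain and settling time has a computable bound.

Theorem~\ref{thm:main} also limits searches for certificates. A computable
hierarchy of decidable sufficient conditions, such as sum-of-squares programs of
increasing degree, either misses some feasible instances or has no computable
bound on the level it needs.

\section{Case Studies}

We now transfer the obstruction to two problems with no obstacles. The device is
a one-way wall: the dynamics are chosen so that no control can take the state
out of the set $\bar S$ of Theorem~\ref{thm:main}(iii). That set is no longer
the prescribed safe set, and we rename it $D$.

\begin{lemma}\label{lem:wall}
Let $n\ge6$. From $\TM$ one can compute an admissible $h$ and rationals
$r,\varepsilon\in(0,1)$ with the following properties, where $D=\{h\ge0\}$.
\begin{enumerate}[(i)]
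\item The degree $d$ of $h$ is even, its leading form is negative definite, and
it has no critical value in $[-2\varepsilon,2\varepsilon]$. Moreover,
$B_r\subset\{h>2\varepsilon\}$ and $\{h\ge-2\varepsilon\}\subset\inte B_1$.
\item If $\TM$ does not halt, $D$ is not contractible.
\item If $\TM$ halts, there is a smooth vector field $Y$ on $\R^n$, equal to
$-x$ on $B_r$ and outside $\inte B_1$, whose trajectories all converge to $0$
and which satisfies $\nabla h^\top Y>0$ on $\{|h|\le\varepsilon\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:wall}.
\end{proof}

\subsection{Bounded Inputs on the Unit Ball}

The first case satisfies both the rank condition and the radial condition
of~\cite{source}. The only addition is an input bound.

\begin{theorem}\label{thm:ball}
Let $n\ge6$. From $\TM$ one can compute a rational polynomial field $f_\TM$ such
that the following holds for the plant
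\[
\dot x=f(x)+u,\qquad\|u\|\le1,
\]
whenever $f$ is $C^1$ and $\|f-f_\TM\|\le1/4$ on $B_1$.
\begin{enumerate}[(i)]
\item If $\TM$ halts, there are a polynomial map $p$ and $\bar\upsilon>0$ such
that $u=p(x)+\upsilon$ respects the input bound on $B_1$, leaves $B_1$ forward
invariant, and gives exponential $\delta$-ISS on $B_1$.
\item Otherwise, no family of plant trajectories $x_a$ with $x_a(0)=a\in B_1$
satisfies~\eqref{eq:merge}, where $c$ is the tolerance of the polynomial in
Lemma~\ref{lem:wall}.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $h,r,\varepsilon$ from Lemma~\ref{lem:wall}. Define
\[
f_0=2\Bigl(1-\frac{h^2}{\varepsilon^2}\Bigr)^2\frac{\nabla h}{\|\nabla h\|}
\quad\text{on the collar }\{|h|\le\varepsilon\},
\]
and $f_0=0$ elsewhere. This field is $C^1$ and semialgebraic. By enumeration we
find a rational polynomial field $f_\TM$ with $\|f_\TM-f_0\|\le1/4$ on $B_1$.
Then $\|f-f_0\|\le1/2$ on $B_1$.

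(i) Let $F=f_0+\alpha Y$, where $\alpha>0$ satisfies $\alpha\|Y\|\le1/4$ on
$B_1$. Off the collar, $F=\alpha Y$. On the collar, $\nabla h^\top F$ has a
positive lower bound. A trajectory in $\{h<-\varepsilon\}$ therefore reaches the
collar, crosses it, and remains in $\{h>\varepsilon\}$, where it follows $Y$ to
the origin. Thus Lemma~\ref{lem:robust} applies with $A=B_1$. Since
$\|F-f\|\le3/4$ on $B_1$, a close polynomial $C^1$ approximation $p$ of $F-f$
and a small $\bar\upsilon$ give the claim.

(ii) On $\partial D$, every admissible input gives
$\nabla h^\top(f+u)\ge\frac12\|\nabla h\|>0$. By continuity, $h$ increases along
every trajectory near $\partial D$, so no trajectory leaves $D$. The curves
$x_a$ with $a\in\inte D$ would then form a merging family for $\inte D$. By
Lemma~\ref{lem:test}, $D$ would be contractible.
\end{proof}

The answer in Theorem~\ref{thm:ball} is the same for all drifts within $1/4$ of
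$f_\TM$. A coarse learned model therefore determines it, although no algorithm
can compute it.

\subsection{Local Stabilization}

The second case has no state or input constraints and concerns ordinary
asymptotic stability. Assumption~\ref{ass:plant} is not imposed.

\begin{theorem}\label{thm:local}
In each state dimension at least $7$, one can compute from $\TM$ a system
$\dot\xi=f(\xi)+g(\xi)u$, with $f$ and $g$ homogeneous rational polynomial maps,
such that:
\begin{enumerate}[(i)]
\item if $\TM$ halts, a static $C^2$ feedback makes the origin globally
asymptotically stable;
\item otherwise, no continuous controller $u=p(t,\xi,w)$, $\dot w=\ell(t,\xi,w)$,
with $w\in\R^k$ and $k\ge0$, makes $(\xi,w)=(0,0)$ locally asymptotically
stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n\ge6$, take $h$, $d$ and $r$ from Lemma~\ref{lem:wall}, and write
$\xi=(y,\rho)\in\R^n\times\R$. Define
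\[
H=\rho^dh(y/\rho),\qquad E=\|y\|^2-r^2\rho^2,\qquad q=HE,
\]
\[
\Pi=\|\xi\|^2I-\xi\xi^\top,\qquad V=\Pi\,(E\nabla H-H\nabla E).
\]
The system is
\begin{equation}\label{eq:hom}
\dot\xi=\|\xi\|^4\bigl(q(\xi)\xi+V(\xi)\bigr)+q(\xi)\Pi(\xi)u,
\qquad u\in\R^{n+1}.
\end{equation}
A nonzero solution with locally bounded input cannot reach the origin in finite
time. Write $\xi=R\theta$ with $\|\theta\|=1$, put $u=R^3v$, and change time by
$ds=R^{d+6}dt$. Then
\begin{equation}\label{eq:polar}
\frac{dR}{ds}=q(\theta)R,\qquad
\frac{d\theta}{ds}=V(\theta)+q(\theta)\Pi(\theta)v .
\end{equation}

Identify each open hemisphere with $\R^n$ through $x=y/\rho$. Since $d$ is even,
$H$ has the sign of $h(x)$, and $E$ has the sign of $\|x\|-r$. On the equator,
$H<0<E$. Hence $q$ vanishes exactly on the walls $\partial D$ and $\partial B_r$
of the two hemispheres. It is positive on the shells between these walls and
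negative elsewhere. The input has no effect on the walls, and there
\begin{equation}\label{eq:walls}
\frac{dH(\theta)}{ds}=E\|\nabla H\|^2>0\ \text{ on }\partial D,\qquad
\frac{dE(\theta)}{ds}=-H\|\nabla E\|^2<0\ \text{ on }\partial B_r .
\end{equation}
Here we used Euler's identity, by which the gradient of a homogeneous polynomial
is tangent to the sphere on its zero set. Both walls can therefore be crossed
only inward.

(i) Place the field $Y$ on both hemispheres. Near the equator it is the
tangential part of the linear field $(-y,0)$. It thus extends to a smooth field
on the sphere that vanishes on the equator. Choose thin collars of the walls in
which both $V$ and $Y$ strictly increase $h$, in the case of $\partial D$, or
strictly decrease $\|x\|$, in the case of $\partial B_r$. Let $\zeta$ be a smooth
function with values in $[0,1]$, supported in these collars and equal to $1$
near the walls. Put
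\[
Z=\zeta V+(1-\zeta)Y,\qquad v=(Z-V)/q,
\]
with $v=0$ on the walls. The field $v$ is smooth and tangent to the sphere. The
feedback $u=\|\xi\|^3v(\xi/\|\xi\|)$, extended by $u(0)=0$, is $C^2$ and gives
$d\theta/ds=Z(\theta)$.

In each hemisphere, a trajectory of $Z$ crosses each collar at most once, in
finite time, and otherwise follows $Y$. It therefore converges to $x=0$. The
ball $\inte B_{r/2}$ is forward invariant. By compactness, the time spent in
$\{r/2\le\|x\|\le1\}$ is bounded uniformly over all trajectories. On the rest of
the sphere, $q\le-q_0$ for some $q_0>0$. By~\eqref{eq:polar},
$R(s)\le Ce^{-q_0s}R(0)$ for a constant $C$. The original time
$t=\int R^{-(d+6)}ds$ tends to infinity with $s$, so the origin is globally
asymptotically stable.

(ii) Suppose that such a controller exists. Work in the upper hemisphere, and
consider the compact set of initial states $(R_0\theta,0)$, $\theta\in D$, at
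time zero. For small $R_0>0$, all solutions from this set are uniformly bounded
and converge to the origin. By~\eqref{eq:walls}, the sets $D$ and $\inte B_r$
are forward invariant for $\theta$. The radius cannot decrease while
$\theta\in D\setminus\inte B_r$. Hence every such solution enters $\inte B_r$.

There is a common time $T$ by which all of them have entered. Otherwise the
Arzel\`a--Ascoli theorem would give a limiting solution that never enters.

Solutions need not be unique, so approximate $(p,\ell)$ locally uniformly by
smooth maps. Consider any sequence of solutions of successive approximating
systems, starting in the same compact set. A subsequence converges uniformly on
$[0,T]$ to a solution of the original closed
loop~\cite[Ch.~II, Thm.~3.2]{hartman}. For a sufficiently good approximation,
all solutions therefore exist on $[0,T]$ and satisfy $\theta(T)\in\inte B_r$.
They depend continuously on the initial state, and by~\eqref{eq:walls} their
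angles stay in $D$. They define a homotopy in $D$ from the identity to a map
into $B_r$. Thus $D$ is contractible, contrary to Lemma~\ref{lem:wall}(ii).
\end{proof}

Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{State dimensions covered by the theorems (--: not addressed).}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
 & Decidable & \multicolumn{2}{c}{Undecidable}\\
Problem & (dynamic allowed) & (dynamic allowed) & (static)\\
\midrule
(P1): prescribed initial set & $n\le3$ & $n\ge4$ & $n\ge4$\\
(P2): all compact initial sets & $n\le3$ & $n\ge5$ & $n\ge6$\\
Unit ball, bounded input & -- & $n\ge6$ & $n\ge6$\\
Local continuous stabilization & -- & $n\ge7$ & $n\ge7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For fully actuated systems and smooth bounded polynomial safe sets, the
existence of a safe $\delta$-ISS controller, possibly dynamic, from a compact
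semialgebraic initial set is decidable exactly up to dimension three. In higher
dimensions, every decidable sufficient condition, including the radial condition
of~\cite{source}, misses feasible instances. The optimal overshoot on feasible
instances has no computable bound, even with a perfect model and a small offset.

We have not settled (P2) for $n=4$, or its static version for $n=4,5$. A compact
acyclic domain in $\R^4$ is contractible exactly when its double is simply
connected. Undecidability of (P2) for $n=4$ would therefore imply that simple
connectivity of homology $4$-spheres is undecidable, which to our knowledge is
open. We do not claim that the dimensions in Theorems~\ref{thm:ball}
and~\ref{thm:local} are minimal.

\appendix

\section{Proof of Lemma~\ref{lem:five}}\label{app:five}

\begin{proof}
By (T4), there is a smooth homology $5$-sphere $\Sigma$ with $\pi_1(\Sigma)=G$.
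We remove an acyclic piece of $\Sigma$ and replace it by a contractible one.

Let $s_1,\dots,s_m$ generate $G$. Since $H_1(G)=0$, each $s_i$ is equal in $G$
to a product $\omega_i$ of commutators of words in the generators. Take a ball
in $\Sigma$ and attach $1$-handles inside $\Sigma$ along disjoint arcs
representing the $s_i$. Call the result $N_1$. Represent the words
$s_i\omega_i^{-1}$ by disjoint embedded circles in $\partial N_1$. These circles
are null-homotopic in $\Sigma$. Since $N_1$ is a neighbourhood of a graph, they
are also null-homotopic in $\Sigma\setminus\inte N_1$. By general position in
dimension five, they bound disjoint embedded discs there. Add tubular
neighbourhoods of the discs to $N_1$, smooth the corners, and call the result
$N$.

The manifold $N$ has one $0$-handle, $m$ $1$-handles and $m$ $2$-handles. The
exponent-sum matrix of the attaching words is the identity, so $N$ is acyclic.
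The map $\pi_1(N)\to G$ is onto.

Put $W=\Sigma\setminus\inte N$. By Alexander and Lefschetz duality, $W$ is
acyclic and $\partial W=\partial N$ is a homology $4$-sphere. Read in reverse,
the handle decomposition builds $N$ from $\partial N$ using handles of index at
least three. Such handles do not change fundamental groups. Consequently
$\pi_1(W)\to\pi_1(\Sigma)$ and $\pi_1(\partial N)\to\pi_1(N)$ are isomorphisms.
Thus $\pi_1(W)=G$, and $\pi_1(\partial W)\to\pi_1(W)$ is onto.

By (T4), $\partial W$ bounds a compact contractible smooth manifold $N'$. The
closed manifold $W\cup_{\partial W}N'$ is a homology $5$-sphere by the
Mayer--Vietoris sequence. It is simply connected by van Kampen's theorem and the
surjectivity just proved. By (T5), it is diffeomorphic to the standard
$5$-sphere. Removing an interior point of $N'$ embeds $W$ in $\R^5$.
\end{proof}

\section{Proof of Lemma~\ref{lem:wall}}\label{app:wall}

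\begin{proof}
Start from the polynomial $h_\TM$ of Theorem~\ref{thm:main}(iii), and choose an
even $d>\deg h_\TM$. The sets $\{h_\TM-t\|x\|^d\ge0\}$, $t\ge0$, all lie in the
compact set $\{h_\TM\ge0\}$. For small rational $t_0>0$, zero is a regular value
of $h_\TM-t\|x\|^d$ for every $t\in[0,t_0]$. This is a first-order condition, so
$t_0$ can be found by search. The corresponding domains are all diffeomorphic,
by Ehresmann's theorem. Take $h=h_\TM-t_0\|x\|^d$. This polynomial is proper and
has a negative definite leading form. After a rational translation and dilation,
property (i) holds for small $r$ and $\varepsilon$, which can again be found by
search. Property (ii) follows from Theorem~\ref{thm:main}(iii).

Suppose that $\TM$ halts, so that $D$ is a smooth ball. We use the disc
theorem~\cite[Ch.~8]{hirsch}: two orientation-preserving embeddings of a closed
$n$-ball in a connected oriented $n$-manifold without boundary differ by a
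compactly supported diffeomorphism. Fix $r'\in(r,1)$. Applied in $\inte B_1$,
the theorem gives a diffeomorphism $\Psi$, compactly supported there, with
$\Psi(B_{r'})=D$. Applied again in $\inte D$, it lets us arrange that $\Psi$ is
the identity on $B_r$.

Let $Y_0$ be the push-forward of $-x$ under $\Psi$. All its trajectories
converge to $0$, and it points strictly into $D$ on $\partial D$. Hence
$\nabla h^\top Y_0>0$ on $\{|h|\le\varepsilon'\}$ for some
$\varepsilon'\in(0,\varepsilon)$.

It remains to widen this collar. Let $\sigma$ be an increasing diffeomorphism of
$\R$, equal to the identity outside a compact subset of
$(-2\varepsilon,2\varepsilon)$, that maps $[-\varepsilon',\varepsilon']$ onto
$[-\varepsilon,\varepsilon]$. Moving points along the flow of
$\nabla h/\|\nabla h\|^2$ gives a diffeomorphism $\Theta$, supported in
$\{|h|<2\varepsilon\}$, with $h\circ\Theta=\sigma\circ h$. The push-forward $Y$
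of $Y_0$ under $\Theta$ has all the properties in (iii).
\end{proof}

\end{document}
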